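# The Sharp Regularity of Verification Functions under an Endpoint Sensitivity Hypothesis

Claude

*Autonomous unpublished manuscript*

We consider relaxed optimal control problems with bounded continuous data, a reachable target and no state constraints, in which the minimum cost is Lipschitz in the two endpoints. With one state variable there is always a Lipschitz verification function. With two or more, contrary to a theorem of Lewis, this can fail for every non-Lipschitz modulus of continuity of the dynamics. For an Osgood modulus we find the best regularity that can be guaranteed, to within an absolute factor. For any other modulus, no modulus of continuity can be guaranteed.

## 1. Introduction

In [1], Lewis studied the convergence of the sequence of smooth functions by which Vinter and he had characterized optimality in [2]. Theorems (4.9) and (4.10) of [1] state, for continuous dynamics and cost, that the sequence can be given a Lipschitz limit whenever the minimum cost $\eta$ between two points is Lipschitz on its domain. The proof transfers this property from $\eta$ to a convex function $q$ on a space of boundaries.

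Here we show that the transfer and the conclusion can both fail, and we determine what the hypothesis does imply. Let the data be bounded and the target reachable, and let $\eta$ have Lipschitz constant $k$. Suppose the dynamics have modulus of continuity $\lambda(t)m(\cdot)$ in the state, with $m$ concave, and put $\Lambda=\int\lambda\,dt$. Write $E_\tau$ for the time-$\tau$ map of $\dot r=m(r)$.

(i) With one state variable there is a verification function that is $k$-Lipschitz in the state, whatever $m$ may be (Theorem (3.4)).

(ii) If $\int_0^1dr/m(r)=\infty$, there is a verification function with modulus $3kE_{\Lambda/2}$ in the state. With two or more state variables this is best possible up to an absolute factor (Theorems (3.3) and (4.2)). For $m(r)=r\log(1/r)$ the exact Hölder exponent is $e^{-\Lambda/2}$. For systems without control it is $e^{-\Lambda/4}$ (Theorem (5.1)).

(iii) If the integral converges and there are at least two state variables, any prescribed modulus can fail (Corollary (4.4)).

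(iv) With at least two state variables and non-Lipschitz $m$, a Lipschitz verification function may fail to exist even if, for every $M$, $q$ is Lipschitz on boundaries with $M$ atoms. The constants may grow arbitrarily slowly with $M$ (Theorem (4.5)).

The closest work after [1] is that of Clarke and Vinter [3], who obtain local Lipschitz verification functions for calm problems with Lipschitz dynamics, and of Vinter [4], who characterizes the existence of Lipschitz verification functions by a strengthened form of calmness. For Lipschitz data, the existence statement in (ii) is close to [3]. Our contribution is the set of matching bounds when only the endpoints are perturbed, together with the exceptional role of dimension one.

## 2. Problem Formulation and Known Results

Let $I=[t_0,T]$ and $Y=\mathbb R^n\times I$, and let $\Omega$ be a compact subset of a Euclidean space. Throughout, $f:Y\times\Omega\to\mathbb R^n$ and $l:Y\times\Omega\to\mathbb R$ are continuous, with $|f|,|l|\le b$.

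An *arc* is a relaxed control $\mu_t$ together with a solution of

$$\dot x(t)=\int_\Omega f(x(t),t,u)\,d\mu_t(u)\quad\text{a.e.}\tag{2.1}$$

on a closed subinterval of $I$, possibly a single instant. Its *cost* is $\iint l\,d\mu_t\,dt$. For any control, (2.1) can be solved forward and backward from any point, so every arc extends to $I$.

For $y,z\in Y$, let $\eta(y,z)$ be the least cost of an arc from $y$ to $z$, or $+\infty$ if there is none. Finite values are attained, and $\eta$ satisfies the triangle inequality.

Fix $y_0=(x_0,t_0)$ and a nonempty compact target $\Gamma_1\subset Y\setminus\{y_0\}$. As in [1], **every point of $\Gamma_1$ is assumed reachable from $y_0$**. Problem (S) is to minimize the cost of an arc from $y_0$ to $\Gamma_1$, and its value is $\eta(S)$. It has a solution, and its admissible trajectories lie in a compact box $A\subset Y$. These are the two facts for which [1] invokes hypothesis H of [5].

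HYPOTHESIS 2.2. *There is a constant $k$ such that*

$$|\eta(\xi,s;\zeta,t)-\eta(\xi',s;\zeta',t)|\le k(|\xi-\xi'|+|\zeta-\zeta'|)$$

*whenever both values are finite.*

LEMMA 2.3. *Hypothesis (2.2) is equivalent to Hypothesis (3.8) of [1], that $\eta$ is Lipschitz in all its variables on the set where it is finite.*

*Proof.* Assume (2.2). Extend an optimal arc from $y$ to $z$ to an interval longer by $\delta$, with new endpoints $\bar y,\bar z$. Then $\eta(\bar y,\bar z)\le\eta(y,z)+b\delta$.

Now restrict an optimal arc from $\bar y$ to $\bar z$ to the original interval. Its endpoints differ from $y,z$ by at most $2b\delta$ in total, so $\eta(y,z)\le\eta(\bar y,\bar z)+(1+2k)b\delta$.

To compare two pairs of endpoints, extend both to the smallest interval containing both time intervals and apply (2.2). The converse is immediate. ∎

Set

$$\Phi=\{\phi\in C^1(A):\ \phi_t+\phi_xf-l\le0\text{ on }A\times\Omega,\ \ \phi\ge0\text{ on }\Gamma_1\}.\tag{2.4}$$

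Theorem (4.9) of [1] asserts that, under the above hypothesis, some sequence in $\Phi$ converges to a Lipschitz function $\psi$ with $\psi(y_0)=-\eta(S)$. Integration along an optimal arc shows that the necessity part of Theorem (4.10) of [1] is an equivalent assertion. We work directly with the limit.

DEFINITION 2.5. A function $\psi$ is a *subsolution* if its increment along every arc is at most the cost of the arc. It is a *verification function* if also $\psi\ge0$ on $\Gamma_1$ and $\psi(y_0)=-\eta(S)$. Its modulus in the state is

$$\omega_\psi(r)=\sup\{|\psi(x,t)-\psi(x',t)|:\ |x-x'|\le r,\ t\in I\}.$$

The next lemma, proved in Appendix I, puts our positive results in the form used in [1].

LEMMA 2.6. *A uniformly continuous verification function on $Y$ is the uniform limit on $A$ of a sequence in $\Phi$. If it is Lipschitz, the sequence can be chosen with bounded gradients.*

By a *modulus* we mean a continuous, concave, nondecreasing function $m$ on $[0,\infty)$ that vanishes exactly at $0$. We measure the regularity of the dynamics by

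$$|f(x,t,u)-f(x',t,u)|\le\lambda(t)\,m(|x-x'|),\qquad \Lambda=\int_I\lambda\,dt,\tag{2.7}$$

where $\lambda\ge0$ is continuous.

The modulus is *Osgood* if $\int_0^1dr/m(r)=\infty$. In that case $E_\tau$ is an increasing homeomorphism of $[0,\infty)$, and $E_\tau(r)\ge r+\tau m(r)$ for $\tau\ge0$. It is also subadditive, because $D(\tau)=E_\tau(r)+E_\tau(r')$ satisfies $\dot D\ge m(D)$. For two arcs with the same control, Bihari's inequality [6] gives

$$|x(t)-x'(t)|\le E_\tau(|x(s)-x'(s)|)\quad\text{if}\quad\Big|\int_s^t\lambda\Big|\le\tau.\tag{2.8}$$

*Remarks.* The exponential decay of Hölder exponents under log-Lipschitz flows is classical; see [7]. Related questions on the existence and regularity of dual functions have been studied for Lorentzian transport costs [8] and in ergodic optimization [9]. We use no results from these papers.

## 3. Broken Arcs and the Upper Bounds

A *broken arc* is a finite sequence of arcs, called its pieces, on consecutive time intervals. Its *jumps* $d_i$ are the distances from the end of one piece to the start of the next, and its cost is the sum of the costs of the pieces. Since pieces may have zero duration, jumps may occur at the initial and final times.

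The following lemma is a form of exact penalization, in the spirit of [3, 4]. Chains with summed jumps are used similarly in [10].

LEMMA 3.1. *Let $\omega$ be continuous, nondecreasing and subadditive, with $\omega(0)=0$. Suppose that every broken arc from $y_0$ to a point $z\in\Gamma_1$ satisfies*

$$\operatorname{cost}+\sum_i\omega(d_i)\ge\eta(y_0,z).\tag{3.2}$$

*Then there is a verification function on $Y$ with $\omega_\psi\le\omega$ and*

$$|\psi(x,t)-\psi(x,t')|\le\omega(b|t-t'|)+b|t-t'|.$$

*Proof.* For any $z\in Y$, let $W(z)$ be the infimum of the left side of (3.2) over broken arcs from $y_0$ to $z$. It is finite, and $W(y_0)=0$. Appending an arc shows that $W$ is a subsolution, and appending a jump shows that $\omega_W\le\omega$. By (3.2), $\psi=W-\eta(S)$ is a verification function.

Let $t'=t+\delta$ with $\delta>0$. Appending an arc and then a jump gives

$$W(x,t')\le W(x,t)+b\delta+\omega(b\delta).$$

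For the reverse estimate, cut a broken arc ending at $(x,t')$ at a point $(\xi,t)$. Subadditivity gives $\omega(|x-\xi|)\le\omega(b\delta)+\sum\omega(d_i)$, the sum being over the discarded jumps. Replacing the discarded part by a jump from $\xi$ to $x$ therefore adds at most $b\delta+\omega(b\delta)$ to the penalized cost. ∎

THEOREM 3.3. *Assume Hypothesis (2.2), and (2.7) with $m$ Osgood. Then there is a uniformly continuous verification function with*

$$\omega_\psi\le3kE_{\Lambda/2}.$$

*Proof.* Fix $z=(x_*,t_*)\in\Gamma_1$. Choose $s\in[t_0,t_*]$ so that $\lambda$ has integral at most $\Lambda/2$ on each of $[t_0,s]$ and $[s,t_*]$. Define

$$F(x,t)=\inf_\xi\,[\,k|\xi-x_0|+\eta(\xi,t_0;x,t)\,],\qquad t_0\le t\le s,$$

$$G(x,t)=\sup_\zeta\,[\,\eta(y_0,z)-k|\zeta-x_*|-\eta(x,t;\zeta,t_*)\,],\qquad s\le t\le t_*.$$

Both are finite, and both are subsolutions by the triangle inequality. Also $F(y_0)=0$ and $G(z)=\eta(y_0,z)$. By (2.2),

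$$\eta(y_0,z)\le k|\xi-x_0|+\eta(\xi,t_0;x,s)+\eta(x,s;\zeta,t_*)+k|\zeta-x_*|,$$

so $G(\cdot,s)\le F(\cdot,s)$.

Given an arc from $(\xi,t_0)$ to $(x,t)$ with $t\le s$, run its control backward from $(x',t)$ to a point $(\xi',t_0)$. By (2.8), $|\xi-\xi'|\le E_{\Lambda/2}(|x-x'|)$. By (2.2),

$$F(x',t)\le k|\xi-x_0|+\eta(\xi,t_0;x,t)+2k|\xi-\xi'|+k|x-x'|.$$

Hence $\omega_F\le3kE_{\Lambda/2}$. Running controls forward gives the same bound for $G$.

Now cut a broken arc from $y_0$ to $z$ at time $s$. Add the increments of $F$ along the first part to those of $G$ along the second. Since $G\le F$ at the cut, we obtain (3.2) with $\omega=3kE_{\Lambda/2}$, and Lemma (3.1) applies. ∎

With one state variable, trajectories can be sorted, a familiar device in scalar variational problems. The gaps between sorted trajectories add, and this makes (2.7) unnecessary.

THEOREM 3.4. *If $n=1$ and Hypothesis (2.2) holds, there is a Lipschitz verification function with $\omega_\psi(r)\le kr$. Uniqueness of solutions of (2.1) is not required.*

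*Proof.* Take a broken arc from $y_0$ to $z=(x_*,t_*)\in\Gamma_1$, and extend its pieces $x^1,\dots,x^N$ to $[t_0,t_*]$. Let $\gamma_0$ be an optimal arc from $y_0$ to $z$. At each time, sort the numbers $\min(x^i,\gamma_0)$ and the numbers $\max(x^i,\gamma_0)$. This gives Lipschitz functions

$$\gamma_{-N}\le\dots\le\gamma_0\le\dots\le\gamma_N$$

whose graphs have the same union as those of $\gamma_0,x^1,\dots,x^N$.

Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Thus $\gamma_j$ becomes an arc if, at each time, it takes the control of the first original arc that agrees with it. Here "first" refers to any fixed ordering of $\gamma_0,x^1,\dots,x^N$. In particular,

$$\eta_j(s,t)=\eta(\gamma_j(s),s;\gamma_j(t),t)$$

is finite for $s\le t$. It is Lipschitz by Lemma (2.3).

We construct Lipschitz functions $p_j$ such that

$$p_j(t)-p_j(s)\le\eta_j(s,t)\qquad(s\le t),\tag{3.5}$$

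$$|p_j-p_{j-1}|\le k(\gamma_j-\gamma_{j-1}).\tag{3.6}$$

Put $p_0(t)=\eta_0(t_0,t)$. It satisfies (3.5), because subarcs of an optimal arc are optimal. For $j\ge1$, write $g=\gamma_j-\gamma_{j-1}$ and set

$$p_j(t)=\min_{t_0\le s\le t}\,[\,p_{j-1}(s)+kg(s)+\eta_j(s,t)\,].$$

This function is Lipschitz, and the triangle inequality gives (3.5). The choice $s=t$ gives $p_j\le p_{j-1}+kg$. By the inductive hypothesis and (2.2),

$$p_{j-1}(t)\le p_{j-1}(s)+\eta_j(s,t)+kg(s)+kg(t)\qquad(s\le t).$$

Hence $p_{j-1}\le p_j+kg$, which proves (3.6). For $j<0$, construct $p_j$ from $p_{j+1}$ in the same way.

Since the $\gamma_j$ are ordered, summing (3.6) gives $|p_j-p_{j'}|\le k|\gamma_j-\gamma_{j'}|$ for all $j,j'$. Therefore $P(\gamma_j(t),t)=p_j(t)$ defines a function on the union of the graphs. It is $k$-Lipschitz in the state and Lipschitz along each graph, so it is Lipschitz on the union.

Fix $i$ and $j$, and put $x^i$ first in the ordering that defines the control of $\gamma_j$. By (3.5), $\dot p_j$ is almost everywhere at most the running cost of $\gamma_j$. So, almost everywhere on $\{x^i=\gamma_j\}$, the derivative of $P(x^i(t),t)$ is at most the running cost of $x^i$. These sets cover $[t_0,t_*]$ as $j$ varies. Integrating along the pieces and adding the jumps, we get

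$$\eta(y_0,z)=P(z)-P(y_0)\le\operatorname{cost}+k\sum_i d_i.$$

Lemma (3.1) completes the proof. ∎

*Note.* The constant $k$ cannot be reduced. Take $\dot x=u$, $|u|\le1$, $l=ku$, $y_0=(0,0)$ and $\Gamma_1=\{(0,2)\}$. Every verification function then has $\psi(x,1)=kx$ for $|x|\le1$.

## 4. The Lower Bounds

Our examples have two state variables $(x,w)$. For $n>2$, add variables with zero velocity. In each example $t_0=0$, the initial state is the origin, $\Gamma_1=\{(0,0,T)\}$, and the zero trajectory is optimal with $\eta(S)=0$.

We prove the bounds for *local* verification functions. These are defined only on some tube $\{|(x,w)|<\varrho\}\times I$, and satisfy Definition (2.5) for arcs in the tube. When $A$ contains such a tube, the limit asserted in Theorem (4.9) of [1] would be one of them. Every broken arc in the tube from $y_0$ to $\Gamma_1$ satisfies

$$\operatorname{cost}+\sum_i\omega_\psi(d_i)\ge0.\tag{4.1}$$

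We use the following auxiliary functions.

- $\chi_j\ge0$ is smooth, is supported in $(j-1,j)$, and has integral one.
- $h$ is smooth and bounded, with $|h'|\le1$ and $h(x)=x$ for $|x|\le1$.
- $v(w)=m(\min(w^+,1))$, where $w^+=\max(w,0)$. It is bounded, and $|v(w)-v(w')|\le m(|w-w'|)$.

THEOREM 4.2. *Let $n\ge2$, let $m$ be Osgood, and let $\Lambda>0$. There is a problem satisfying (2.7), and Hypothesis (2.2) with $k=\sqrt2$, for which every local verification function has*

$$\omega_\psi(\epsilon)\ge E_{\Lambda/2}(\epsilon)\quad\text{for all sufficiently small }\epsilon>0.$$

*Its running cost is smooth and independent of the state.*

*Proof.* Let $I=[0,4]$, $\Omega=[-1,1]$ and $\tau=\Lambda/2$, and take

$$\dot x=(\chi_1+\chi_4)u,\qquad \dot w=\tau(\chi_3-\chi_2)v(w)+\chi_4u,\qquad l=-\chi_1u.\tag{4.3}$$

Then (2.7) holds with $\lambda=\tau(\chi_2+\chi_3)$. By Osgood uniqueness, the flow on $[2,3]$ exactly undoes the flow on $[1,2]$.

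Consider an arc on $[s,t]$. If $s\ge1$, its cost is zero. If $s<1$ and $t\le3$, its cost is $x(s)-x(t)$. If $s<1$ and $t>3$, its cost is $x(s)-x(3)$. In this last case $w(3)=w(s)$ and $x-w$ is constant on $[3,t]$, so the cost equals

$$[x(s)-w(s)]-[x(t)-w(t)].$$

Thus, for fixed $s$ and $t$, $\eta$ agrees on its domain with a linear function of the endpoints. Hypothesis (2.2) holds with $k=\sqrt2$, and $\eta(S)=0$.

Let $r=E_\tau(\epsilon)\le1$. The control $u=r$ leads from $y_0$ to the state $(r,0)$ at time $2$, at cost $-r$. Jump there to $(r,\epsilon)$. At time $3$ the state is $(r,r)$, and the control $u=-r$ brings it to the origin at no cost. For small $\epsilon$ this broken arc lies in any given tube, so (4.1) gives $\omega_\psi(\epsilon)\ge r$. ∎

Multiplying $l$ by a constant gives any $k>0$. The bounds in Theorems (3.3) and (4.2) therefore differ only by the factor $3\sqrt2$.

COROLLARY 4.4. *Fix $n\ge2$, $\Lambda>0$ and a modulus $m$. Consider all problems satisfying Hypothesis (2.2) and (2.7).*

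(a) *They all have Lipschitz verification functions if and only if $m(r)/r$ is bounded.*

(b) *If $m(r)=r\log(1/r)$ near zero, they all have verification functions that are Hölder on $A$ with exponent $e^{-\Lambda/2}$. One of them has no local verification function with a larger exponent.*

(c) *If $m$ is not Osgood and $\omega$ is any modulus, then in one of them every local verification function has $\limsup_{r\to0}\omega_\psi(r)/\omega(r)=\infty$.*

*Proof.* Put $\tau=\Lambda/2$. In (b), $E_\tau(r)=r^{\exp(-\tau)}$ for small $r$. Apply Theorems (3.3) and (4.2), with the time estimate of Lemma (3.1).

For (c), choose $r_1>0$ with $\int_0^{r_1}dr/m(r)\le\tau$. Given $r_j$, choose $0<\epsilon_j<r_j$ with $\omega(\epsilon_j)\le r_j/j$. Then choose $0<r_{j+1}<\epsilon_j/2$ so small that the reciprocal of the chord of $m$ over $[r_{j+1},\epsilon_j]$ has integral at least one. This is possible because the chord is at most $m(r_{j+1})+r\,m(\epsilon_j)/\epsilon_j$.

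Replacing $m$ by these chords gives an Osgood modulus $\tilde m\le m$ that equals $m$ on every $[\epsilon_j,r_j]$. Its flow satisfies

$$\tilde E_\tau(\epsilon_j)\ge r_j\ge j\,\omega(\epsilon_j).$$

Apply Theorem (4.2) to $\tilde m$.

For (a), if $m(r)\le Cr$, then $E_\tau(r)\le e^{C\tau}r$, and the function given by Theorem (3.3) and Lemma (3.1) is Lipschitz. Otherwise use Theorem (4.2) and $E_\tau\ge\tau m$ when $m$ is Osgood, and use (c) when it is not. ∎

Thus Theorem (4.9) of [1] and the necessity part of its Theorem (4.10), stated there for continuous $f$, fail for $n\ge2$. In the setting of Section 2 they hold if $n=1$ or if $f$ is Lipschitz in the state.

To locate the failure, recall the function $q$ of [1]. A compactly supported positive mixture of arcs has as its *boundary* $\rho$ the distribution of its final points minus that of its initial points. The value $q(\rho)$ is the least cost of a mixture with this boundary. The boundary norm $|\rho|$ of [1] is the Kantorovich–Rubinstein norm, so that $|\int\phi\,d\rho|\le\operatorname{Lip}(\phi)|\rho|$ and $|\delta_y-\delta_z|=|y-z|$.

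Just before Definition (3.9) of [1], it is asserted that $q$ inherits Lipschitz continuity from $\eta$. That property would suffice. Indeed, the pieces of a broken arc from $y_0$ to $z$ form a mixture whose boundary is within $\sum d_i$ of $\delta_z-\delta_{y_0}$. The equivalence theorem of [5] gives $q(\delta_z-\delta_{y_0})=\eta(y_0,z)$, so (3.2) would hold with linear $\omega$. The assertion is therefore false.

One might try to repair it by testing more than two endpoints, as in the finiteness principles for Lipschitz selections [11]. Let $\kappa_M$ be the least constant such that

$$|q(\rho)-q(\rho')|\le\kappa_M|\rho-\rho'|$$

for all $\rho,\rho'$ in the domain of $q$ whose supports together contain at most $M$ points. The preceding argument gives a Lipschitz verification function if $\sup_M\kappa_M<\infty$. The next theorem, proved in Appendix II, shows that no bound tending to infinity is enough.

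THEOREM 4.5. *Let $n\ge2$, let $m$ be a modulus with $m(r)/r$ unbounded, and let $1\le c_M\to\infty$. There is a problem with $\Omega$ a single point, smooth $l$ and unique trajectories, satisfying Hypothesis (2.2) and (2.7) with $\lambda=1$, such that*

(a) *$\kappa_M\le Cc_M$ for all $M$, with $C$ independent of $M$;*

(b) *no local verification function is Lipschitz.*

## 5. Extensions

In (4.3), the control moves the state away from the optimal trajectory and back. Without control, the irregularity of $f$ must do this work too, which changes the sharp exponent.

THEOREM 5.1. *Let $\Omega$ be a single point and let $m$ be Osgood.*

(a) *Under Hypothesis (2.2) and (2.7), there is a uniformly continuous verification function with $\omega_\psi\le3kE_{\Lambda/4}$.*

(b) *For $n\ge2$ and $\Lambda>0$, there is such a problem with $k=\sqrt2$ in which every local verification function has $\omega_\psi(\epsilon)\ge E_{\Lambda/4}(\epsilon)/(3\sqrt2)$ for all sufficiently small $\epsilon>0$.*

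*Proof.* Put $\tau=\Lambda/4$ and $E=E_\tau$.

(a) Trajectories are unique, so the cost of every arc is the corresponding value of $\eta$. Let $\gamma$ be the trajectory through $y_0$. It contains $\Gamma_1$. Cut a broken arc from $y_0$ to $z\in\Gamma_1$ at times $s_1\le s_2\le s_3$ into four parts, on each of which $\int\lambda\le\tau$. Let $J_\nu$ be the sum of $E(d_i)$ over the jumps of part $\nu$.

Extend the pieces of part $\nu$ across its whole time interval. By (2.8), consecutive pieces stay within $E(d_i)$ of each other. By (2.2), their costs over any subinterval differ by at most $2kE(d_i)$. Telescoping shows that the first and last extended pieces stay within $J_\nu$ of each other, and that the cost of either is within $2kJ_\nu$ of the cost of part $\nu$.

The first piece of part 1 and the last piece of part 4 lie on $\gamma$. The last piece of part 2 and the first piece of part 3 lie on a single trajectory $\beta$, and

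$$|\beta(s_1)-\gamma(s_1)|\le J_1+J_2,\qquad|\beta(s_3)-\gamma(s_3)|\le J_3+J_4.$$

Replace parts 1 and 4 by $\gamma$, and parts 2 and 3 by $\beta$. This changes the cost by at most $2k\sum J_\nu$. By (2.2), replacing $\beta$ by $\gamma$ on $[s_1,s_3]$ changes it by at most $k\sum J_\nu$. Hence (3.2) holds with $\omega=3kE$, and Lemma (3.1) applies.

(b) Write $X=(x,w)$ and $e=(1,1)/\sqrt2$. On $I=[0,5]$ take

$$\dot X=\tau\big[\chi_1v(x)(1,0)+(\chi_4-\chi_3)v(w)(0,1)-\chi_5v(X\cdot e)\,e\big],\qquad l=-\chi_2h(x).$$

Then (2.7) holds with $\int\lambda=4\tau$.

An arc on $[s,t]$ has zero cost unless $s<2$ and $t>1$. In that case its cost is $-h(\xi)\int_s^t\chi_2$, where $\xi$ is the constant value of $x$ on $[s,t]\cap[1,4]$. If $t\le4$, then $\xi=x(t)$. If $t>4$, then $\xi=x(t)-w(t)+w(s)$, as in Theorem (4.2). So (2.2) holds with $k=\sqrt2$.

For small $\epsilon$, put $r=E(\epsilon)/\sqrt2$ and $\epsilon'=E^{-1}(r)\le\epsilon$. Jump from the origin to $(\epsilon',0)$ at time $0$. The state is then $(r,0)$ on $[1,3]$, and the cost incurred is $-r$. At time $3$ jump to $(r,\epsilon')$. The state reaches $(r,r)=E(\epsilon)e$ at time $4$ and $\epsilon e$ at time $5$. A last jump reaches the target, and (4.1) gives $3\omega_\psi(\epsilon)\ge r$. ∎

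We have not determined the best absolute constants in these bounds. The upper bounds also use the freedom to extend arcs throughout $I$, and we make no claim for them under state constraints.

## Appendix I: Proof of Lemma (2.6)

We first approximate $\psi$ by subsolutions that are Lipschitz in the state. Uniform continuity gives $|\psi(y)-\psi(z)|\le C(1+|y-z|)$. For $K>C$ define

$$\phi_K(z)=\inf\Big[\psi(y)+\operatorname{cost}+K\sum_i d_i\Big],$$

the infimum being over all $y$ and all broken arcs from $y$ to $z$. Since $|y-z|\le(1+b)(T-t_0)+\sum d_i$, it is finite. The function $\phi_K$ is a subsolution, is $K$-Lipschitz in the state, and is at most $\psi$.

We claim that $\phi_K\to\psi$ uniformly on bounded sets. Otherwise there are $a>0$, a sequence $K\to\infty$, and broken arcs from $y_K$ to bounded points $z_K$ with

$$\psi(y_K)+\operatorname{cost}+K\sum_i d_i\le\psi(z_K)-a.$$

Then $(K-C)\sum d_i$ is bounded, so the total jump tends to zero. Apply the Arzelà–Ascoli theorem to the trajectories with their jumps subtracted, and weak-star compactness to the controls. A subsequence converges to an arc from some $y$ to some $z$, and the costs converge. The limit has $\psi(y)+\operatorname{cost}\le\psi(z)-a$, which is impossible for a subsolution.

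Now fix $\phi=\phi_K$. For $t>T$, keep $f$ and $l$ constant in $t$ and put

$$\phi(x,t)=\phi(x,T)-b(1+K)(t-T).$$

This is still a subsolution. It is Borel, being Lipschitz in $x$ with $\phi-b(1+K)t$ nonincreasing in $t$. Let $\phi^\epsilon$ be its mollification at scale $\epsilon$, using a kernel that samples only later times.

Let $\alpha$ be a common modulus of continuity of $f$ and $l$ near $A\times\Omega$. Take $y\in A$, $u\in\Omega$, and a sampled point $y'$ within $\epsilon$ of $y$. Following the constant control $u$ from $y'$ for a short time $\delta$ gives

$$\phi\big(y'+\delta(f(y,u),1)\big)-\phi(y')\le\delta\,[\,l(y,u)+(1+K)\alpha(2\epsilon)\,].$$

Averaging over $y'$ and letting $\delta\to0$, we find

$$\phi^\epsilon_t+\phi^\epsilon_xf-l\le(1+K)\alpha(2\epsilon)\quad\text{on }A\times\Omega.$$

Let $K\to\infty$, with $\epsilon\to0$ so fast that $K(\epsilon+\alpha(2\epsilon))\to0$. The functions $\phi_K^\epsilon-(1+K)\alpha(2\epsilon)(t-t_0)$ converge uniformly to $\psi$ on $A$. After adding suitable constants tending to zero, they belong to $\Phi$.

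If $\psi$ is Lipschitz, take $\phi=\psi$ and keep $K$ fixed. The gradients then stay bounded. ∎

## Appendix II: Proof of Theorem (4.5)

*Construction.* For each $j\ge1$, choose an integer $N_j\ge1$ such that $N_j\ge jM$ for each of the finitely many $M$ with $c_M<j$. By concavity, $m(r)/r\to\infty$ as $r\to0$. We can therefore choose $\delta_j>0$ and $\epsilon_j=\delta_j/(2N_j)$ so that

$$\delta_{j+1}<\delta_j/2,\qquad\delta_j\le j^{-2},\qquad\pi jN_j\epsilon_j\le2^{-j}m(\epsilon_j).\tag{A1}$$

The tent functions

$$a_j(w)=j\,(\epsilon_j-|w-\delta_j-\epsilon_j|)^+$$

are supported in the disjoint intervals $[\delta_j,2\delta_j]$. They satisfy

$$0\le a_j(w)\le w^+/M\quad\text{whenever }j>c_M.\tag{A2}$$

On $I=[0,3]$ define

$$Z(w,t)=\begin{cases}\sum_j a_j(w)\sin^2(\pi N_jt),&0\le t\le1,\\ 0,&1\le t\le2,\\ Z(-w,3-t),&2\le t\le3,\end{cases}$$

and take

$$\dot x=Z_t(w,t),\qquad\dot w=0,\qquad l=-\chi_2(t)h(x).$$

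For $d=|w-w'|$, concavity and monotonicity of $m$ give

$$|a_j(w)-a_j(w')|\le j\min(d,\epsilon_j)\le j\epsilon_j\,m(d)/m(\epsilon_j).$$

By (A1), the series for $Z_t$ converges uniformly, and $Z_t$ is bounded, continuous, and has modulus $m$ in $w$. The trajectories are $x=\xi+Z(w,t)$, with $\xi$ and $w$ constant. In particular they are unique, and $\eta(S)=0$.

*Proof of* (a) *and of Hypothesis* (2.2). Fix at most $M$ trajectories, and let $\Xi$ be the set of their labels $\xi$. Define

$$g(\xi,w)=\int_0^\xi h'(\sigma)\,\mathbf 1\{\operatorname{dist}(\sigma,\Xi)\ge w^+/M\}\,d\sigma.$$

The function $g$ is 1-Lipschitz in $\xi$, and equals $h(\xi)$ for $w\le0$. It is 2-Lipschitz in $w$, because $\Xi$ has at most $M$ points. With $\xi=x-Z(w,t)$, put

$$P(x,w,t)=g(\xi,w)-h(\xi)\int_0^t\chi_2.$$

Then $P$ is continuous, and its increment along every arc equals the cost of the arc. Consequently

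$$q(\rho)=\int P\,d\rho\quad\text{for every }\rho\text{ in the domain of }q.\tag{A3}$$

Compare two of the chosen trajectories at a time $t$. Let their states be $(x,w)$ and $(x',w')$, with $w\ge w'$. Denote their labels by $\xi,\xi'$ and their values of $P$ by $P,P'$.

(i) Suppose $t\le1$, so that $P=g$. The terms of $Z$ with $j\le c_M$ have a sum that is $c_M$-Lipschitz in $w$. By (A2), the remaining sum lies in $[0,w^+/M]$ at both points. Hence

$$|\xi-\xi'|\le|x-x'|+c_M|w-w'|+w^+/M.$$

The integrand defining $g(\cdot,w)$ vanishes within distance $w^+/M$ of $\xi$, so

$$|g(\xi,w)-g(\xi',w)|\le(|\xi-\xi'|-w^+/M)^+.$$

It follows that $|P-P'|\le|x-x'|+(c_M+2)|w-w'|$.

(ii) Suppose $1\le t\le2$, or else $t\ge2$ and $w'\ge0$. Then $\xi=x$ and $\xi'=x'$, so $|P-P'|\le2|x-x'|+2|w-w'|$.

(iii) Suppose $t\ge2$ and $w'<0$. Then $P'=0$, and $|P|=|g(\xi,w)-g(\xi,w')|\le2|w-w'|$.

Thus $P$ is $(c_M+4)$-Lipschitz in the state on the chosen trajectories. For $M=2$ this gives Hypothesis (2.2). Since $|f|,|l|\le b$, the function $P$ is Lipschitz on the union of their graphs, with constant at most $b+(1+b)(c_M+4)\le Cc_M$.

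Given $\rho$ and $\rho'$ with at most $M$ atoms between them, choose the trajectories through those atoms. The restriction of $P$ to the atoms extends to $Y$ with the same Lipschitz constant, by McShane's theorem [12]. By (A3),

$$|q(\rho)-q(\rho')|\le Cc_M|\rho-\rho'|.$$

*Proof of* (b). Fix $j$. At time $0$, jump from the origin to $(0,\delta_j)$. In each of the $N_j$ periods of $\sin^2(\pi N_jt)$ in $[0,1]$, jump to $w=\delta_j+\epsilon_j$ at the start, and back to $w=\delta_j$ at the midpoint. Each period increases $x$ by $j\epsilon_j$. At time $1$ we have $x=j\delta_j/2$, and the jumps total $\delta_j+2N_j\epsilon_j=2\delta_j$.

The interval $[1,2]$ contributes the cost $-j\delta_j/2$. At time $2$, jump to $w=-\delta_j$. Then follow the image of the first part under $(w,t)\mapsto(-w,3-t)$, which ends at the target.

This broken arc has cost $-j\delta_j/2$ and total jump $6\delta_j$. By (A1), it lies in any given tube when $j$ is large. If a local verification function had Lipschitz constant $K$, then (4.1) would give $K\ge j/12$ for all large $j$, which is impossible. ∎

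## References

1. R. M. Lewis, A supporting hyperplane derivation of the Hamilton–Jacobi–Bellman equation of dynamic programming, *J. Math. Anal. Appl.* **75** (1980), 41–57.
2. R. B. Vinter and R. M. Lewis, A necessary and sufficient condition for optimality of dynamic programming type, making no a priori assumptions on the controls, *SIAM J. Control Optim.* **16** (1978), 571–583.
3. F. H. Clarke and R. B. Vinter, Local optimality conditions and Lipschitzian solutions to the Hamilton–Jacobi equation, *SIAM J. Control Optim.* **21** (1983), 856–870.
4. R. B. Vinter, Weakest conditions for existence of Lipschitz continuous Krotov functions in optimal control theory, *SIAM J. Control Optim.* **21** (1983), 215–234.
5. R. M. Lewis and R. B. Vinter, Relaxation of optimal control problems to equivalent convex programs, *J. Math. Anal. Appl.* **74** (1980), 475–493.
6. I. Bihari, A generalization of a lemma of Bellman and its application to uniqueness problems of differential equations, *Acta Math. Acad. Sci. Hungar.* **7** (1956), 81–94.
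7. H. Bahouri and J.-Y. Chemin, Équations de transport relatives à des champs de vecteurs non-lipschitziens et mécanique des fluides, *Arch. Rational Mech. Anal.* **127** (1994), 159–181.
8. M. Kell and S. Suhr, On the existence of dual solutions for Lorentzian cost functions, arXiv:1808.04393.
9. O. Jenkinson and H. Zhao, Sharpness of the Dini condition in Livšic's theorem and the Mañé lemma, arXiv:2611.38520.
10. A. Fathi and P. Pageault, Aubry–Mather theory for homeomorphisms, *Ergodic Theory Dynam. Systems* **35** (2015), 1187–1207.
11. C. Fefferman and P. Shvartsman, Sharp finiteness principles for Lipschitz selections, *Geom. Funct. Anal.* **28** (2018), 1641–1705.
12. E. J. McShane, Extension of range of functions, *Bull. Amer. Math. Soc.* **40** (1934), 837–842.
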